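# Sharp Bounds On Lost Customers In A Bulk Input Sharing Economy Platform

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim and Yeun model a sharing economy platform as a $G^v/M/1/w$ queue and estimate its customer loss by a capability factor that uses only the mean time between postings. This paper determines how accurate a formula for the loss can be if it may use the whole posting distribution through one equation. A capacity dependent Lundberg equation is shown to give a lower bound on the loss for every posting distribution with a finite mean. The bound is attained in a scaling limit. When mean demand per cycle is at least $v$, the true loss is at most twice the bound. When mean demand is below $v$ and $w\ge 2v$, the equation gives the logarithm of the ratio of rejected suppliers to lost customers within a factor of two. Examples show that no estimate defined by one monotone moment equation can reduce either factor. The inequalities are proved for general integrable random walks between two reflecting barriers.

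## 1. INTRODUCTION

In the platform of Kim and Yeun [11], suppliers are posted in batches of size $v$ at renewal epochs with mean spacing $a$. At most $w$ suppliers can be listed, and customers consume them at the Poisson rate $\lambda$. The difference $s=w-v$ is the company reserve. Customer loss is estimated in [11, (5.10)] by the capability factor $\varrho=[\lambda a/w-1]^+$, which is also proposed as a design constraint. This factor vanishes whenever $\lambda a\le w$, although the true loss is always positive. The question studied here is how far such an estimate can be improved.

The embedded process of the platform is the finite dam of Moran [16]. Its loss rate is well understood for a fixed distribution and a growing capacity, under light tails [3], heavy tails [10] and zero drift [1]; a survey is given in [2]. At a fixed capacity there are approximations based on the infinite queue [8][15]. There are also exponential martingale bounds for queues and random walks [4][12][14][17], which need exponential moments and, for lower bounds, control of overshoots. Truncation gives upper bounds for the heavy-tailed infinite queue [9][13]. For $v=1$ and zero drift, the renewal inequality of Erickson [6] determines the loss within a factor of two, but the underlying reduction to a renewal function is special to single postings.

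This paper treats every batch size and assumes only a finite mean. Let $X$ be the demand in one cycle minus $v$. The estimate comes from the nonzero root $\gamma$ of

$$\mathbb E\left[(s+|X|)\left(\exp\Big(\frac{\gamma X}{s+|X|}\Big)-1\right)\right]=0. \tag{1.1}$$

At least $(v-\lambda a)/(e^\gamma-1)$ customers are lost per cycle on average. Upper bounds with the constant two hold when $\lambda a\ge v$ or $w\ge2v$. In the balanced case $\lambda a=v$, the results say that the loss $\ell$ per cycle satisfies

$$\frac12\,\mathbb E\frac{X^2}{s+|X|}\le \ell\le \mathbb E\frac{X^2}{s+|X|}, \tag{1.2}$$

and both constants are best possible. To the best of our knowledge, equation (1.1), these bounds and their optimality are new.

The lower bound divides a balance equation by its own solution, a device familiar from Donsker and Varadhan [5]. At zero drift it is analogous to the comparison of a nonreversible capacity with its symmetrization [7]. The upper bound builds on the exponential method of Kingman [12]. That method suffices when $|X|\le s$, and the main work is to keep the constant for unbounded demand.

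Section 2 describes the congruent model and defines the estimate. Section 3 proves the lower and upper bounds. Section 4 constructs the examples which show optimality. Section 5 treats light tails and a numerical case.

## 2. THE CONGRUENT MODEL

The durations between postings are iid copies of $D$, with distribution $A$ and mean $a\in(0,\infty)$. Given $D$, the demand $N$ in a cycle is Poisson with mean $\lambda D$. A customer who finds no supplier is lost. A batch is admitted up to the capacity and the rest of it is rejected. It is assumed that $1\le v<w$; for $v=w$ the loss is simply $\mathbb E(N-w)^+$. As in [11], a platform is of *Type 1* if $w\ge2v$ and of *Type 2* otherwise.

| Variables | Descriptions |
|---|---|
| $s=w-v$ | Company reserve |
| $X=N-v$, $\mu=\mathbb EX$ | Net demand in a cycle and its mean |
| $W$ | Stationary number of free places just after a posting |
| $\ell$ | Mean number of lost customers per cycle |
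| $r$ | Mean number of rejected suppliers per cycle |
| $\Lambda=\log(r/\ell)$ | Loss exponent |

**Table 1.** Notation

Write $\langle y\rangle=\min(y^+,s)$. Counting free places, as in the congruence of [11], one cycle moves $W$ to $(\min(W+N,w)-v)^+=\langle W+X\rangle$. Hence, with $W$ independent of $X$,

$$W\overset d=\langle W+X\rangle,\qquad \ell=\mathbb E(W+X-s)^+,\qquad r=\mathbb E(W+X)^-. \tag{2.1}$$

The fraction of customers lost is $\ell/(\lambda a)$. The stationary formulas of [11] are not used.

From now on, $s>0$ is any real number and $X$ is any integrable random variable which takes both signs with positive probability. Every platform is covered, and Type 1 platforms satisfy $X\ge-s$. A run of negative steps sends all states to $0$ and a run of positive steps sends them to $s$. Therefore (2.1) has a unique solution, and $\ell,r>0$. Taking means gives $\ell-r=\mu$, so

$$\ell=\frac{-\mu}{e^\Lambda-1}\qquad(\mu\ne0). \tag{2.2}$$

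### 2.1. The estimate

Let

$$Y=\frac X{s+|X|},\qquad \varphi(x)=\frac{x^2}{s+|x|},\qquad q(z)=\frac{e^z-1-z}{z^2}=\int_0^1(1-y)e^{zy}\,dy,$$

and define

$$\Psi(t)=\mathbb E\big[(s+|X|)(e^{tY}-1)\big]=t\mu+t^2\,\mathbb E[\varphi(X)q(tY)]. \tag{2.3}$$

Since $|Y|<1$ and $\varphi(x)\le|x|$, the function $\Psi$ is finite everywhere. It is strictly convex, vanishes at $0$ and tends to infinity in both directions. Thus $\Psi(t)/t$, with the value $\mu$ at $0$, is strictly increasing and has a unique zero $\gamma$. The sign of $\gamma$ is that of $-\mu$. The estimate of the loss is

$$\ell_*=\frac{\gamma}{e^\gamma-1}\,\mathbb E[\varphi(X)q(\gamma Y)]=\begin{cases}\dfrac{-\mu}{e^\gamma-1},&\mu\ne0,\\[2mm] \frac12\mathbb E\varphi(X),&\mu=0.\end{cases} \tag{2.4}$$

Multiplying $X$ and $s$ by a positive constant multiplies $\ell,r,\ell_*$ by that constant and preserves $\Lambda,\gamma$.

### 2.2. Two preliminary facts

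**Lemma 1.** *For fixed $s$, $|\ell(X)-\ell(\tilde X)|\le\mathbb E|X-\tilde X|$. Moreover, $r,\Lambda,\gamma$ and $\ell_*$ are continuous under $L^1$ convergence of $X$.*

*Proof.* Drive two stationary chains by iid copies of $(X,\tilde X)$, and let $U_n,\tilde U_n$ be their losses in cycle $n$. The functions $\langle y\rangle$, $(y-s)^+$ and $-y^-$ are nondecreasing and sum to $y$. Hence

$$|W_{n+1}-\tilde W_{n+1}|+|U_n-\tilde U_n|\le|W_n-\tilde W_n|+|X_n-\tilde X_n|.$$

Taking expectations and averaging over $n$ proves the first claim, and with it the continuity of $r$ and $\Lambda$. The integrand of $\Psi(t)/t$ is continuous and bounded by a multiple of $|X|$, locally uniformly in $t$. These strictly increasing functions therefore converge, and so do their zeros. The first expression in (2.4) then converges too. ∎

The second fact is a form of the classical Lundberg bound.

**Lemma 2.** *If $t>0$ and $\mathbb Ee^{tX}\le1$, then $\Lambda\ge ts$.*

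*Proof.* By convexity,

$$e^{t\langle y\rangle}\le e^{ty}-te^{ts}(y-s)^++ty^-. \tag{2.5}$$

Putting $y=W+X$ and taking expectations gives $e^{ts}\ell\le r$. ∎

## 3. BOUNDS ON THE CUSTOMER LOSS

### 3.1. The lower bound

**Theorem 1.** *For every $s>0$ and every integrable $X$ taking both signs, $\ell\ge\ell_*$. If $\mu<0$, this is equivalent to $\Lambda\le\gamma$.*

*Proof.* Let

$$g(y)=r\,P\{W>y\}+\ell\,P\{W\le y\}.$$

This function lies between $\ell$ and $r$. It equals $r$ for $y<0$ and $\ell$ for $y\ge s$. We have

$$\mathbb Eg(y-X)-g(y)=\mu\big(P\{W+X\le y\}-P\{W\le y\}\big).$$

By (2.1), the right side vanishes on $[0,s)$. Its integral is $\mu r$ over $(-\infty,0)$ and $-\mu\ell$ over $[s,\infty)$. After division by $g$, these two contributions cancel:

$$\mathbb E\int_{\mathbb R}\left(\frac{g(y-X)}{g(y)}-1\right)dy=0. \tag{3.1}$$

Fubini's theorem applies because, for $X=x$, the integrand is uniformly bounded and vanishes outside $I_x=[-x^-,s+x^+]$. This interval has length $s+|x|$. The boundary values of $g$ also give

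$$\int_{I_x}\log\frac{g(y-x)}{g(y)}\,dy=x(\log r-\log\ell)=\Lambda x.$$

Jensen's inequality on $I_x$ yields

$$\int_{I_x}\left(\frac{g(y-x)}{g(y)}-1\right)dy\ge(s+|x|)\left(e^{\Lambda x/(s+|x|)}-1\right).$$

By (3.1), $\Psi(\Lambda)\le0$, so $\Lambda$ lies between $0$ and $\gamma$. For either sign of $\mu\neq0$, the claim follows from (2.2) and (2.4). For $\mu=0$, apply the result to $X-\varepsilon X^+$ and let $\varepsilon\downarrow0$ by Lemma 1. ∎

### 3.2. The upper bound for Type 1 with surplus supply

**Theorem 2.** *If $\mu<0$ and $X\ge-s$, then*

$$\gamma/2\le\Lambda\le\gamma,\qquad\text{that is,}\qquad \ell_*\le\ell\le\ell_*+\sqrt{\ell_*(\ell_*+|\mu|)}. \tag{3.2}$$

*In particular, this holds for every Type 1 platform with $\lambda a<v$.*

The proof uses one scalar inequality.

**Lemma 3.** *Let $t>0$, $x\ge1$, $\beta=e^t-1$ and $k=\frac{1+x}2\big(e^{2tx/(1+x)}-1\big)$. Then $k\ge\beta$ and*

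$$t\beta(x-1)+\frac{\beta(\beta-t)}k\le k-tx. \tag{3.3}$$

*Proof.* Put $u=(x-1)/(x+1)\in[0,1)$. Then

$$k=\frac{e^{t(1+u)}-1}{1-u}\ge\frac{e^{tu}\beta}{1-u}\ge\beta.$$

Use $2tu\le e^{tu}-e^{-tu}$, and then $q(t-tu)\ge e^{-tu}q(t)$, to obtain

$$\begin{aligned}(1-u)\big[k-tx-t\beta(x-1)\big]&=e^{t(1+u)}-1-t(1-u)-2tue^t\\&\ge e^{t(1-u)}-1-t(1-u)\\&\ge(1-u)^2e^{-tu}(\beta-t).\end{aligned}$$

Since $(1-u)e^{-tu}\ge\beta/k$, this proves (3.3). ∎

*Proof of Theorem 2.* Scale so that $s=1$, and put $t=\gamma/2$ and $\beta=e^t-1$. By Theorem 1 and (2.2), it remains to prove $t\beta\ell\le-t\mu$.

*Step 1: separating the large demands.* Let $p=P\{X>1\}$ and $x=\mathbb E[X\mid X>1]$, with $x=1$ if $p=0$. Take $k$ from Lemma 3, and define

$$\xi=X\mathbf 1_{\{X\le1\}},\qquad c=-\mathbb E\xi=px-\mu,\qquad \kappa=1-\mathbb Ee^{t\xi},\qquad b=tc-\kappa.$$

For real $z$, the function $y\mapsto y(e^{z/y}-1)$ is nonincreasing on $(0,\infty)$. On $\{|X|\le1\}$, the integrand of $\Psi(2t)$ is therefore at least $2(e^{tX}-1)$. On $\{X>1\}$ it is a convex function of $X$, so Jensen's inequality applies. Since $X\ge-1$, we obtain $0=\Psi(2t)\ge-2\kappa+2pk$. Thus

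$$\kappa\ge pk\ge p\beta. \tag{3.4}$$

If $p=0$, Lemma 2 finishes the proof. Assume $p>0$, so that $\kappa>0$.

Write $\eta=\mathbb EW$ and $\ell_0=\mathbb E(W+\xi-1)^+$. Then

$$\ell=\ell_0+p(x-1+\eta),\qquad r=\mathbb E(W+\xi)^-=\ell_0+c-p(1-\eta). \tag{3.5}$$

A step $X>1$ sends the chain to $1$. Stationarity therefore gives, for every bounded measurable $H$ on $[0,1]$,

$$\mathbb EH(W)=\mathbb EH(\langle W+\xi\rangle)+p\,\mathbb E[H(1)-H(W)]. \tag{3.6}$$

*Step 2: the infinite queue without the large demands.* Let $M\ge0$ be the supremum of a random walk started at $0$ with steps distributed as $\xi$. Put

$$\Gamma=\mathbb Ee^{tM},\qquad \delta=P\{M>1\},\qquad m=\mathbb E[M;M\le1].$$

Here $\Gamma\le\sum_{n\ge0}(1-\kappa)^n<\infty$. For an independent $\xi$ we have $M\overset d=(M+\xi)^+$, and hence $\mathbb E(M+\xi)^-=c$. The inequality $e^{ty^+}\le e^{ty}+ty^-$ gives $\Gamma\le(1-\kappa)\Gamma+tc$, that is, $\kappa(\Gamma-1)\le b$.

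The strong Markov property at the first passage above $1$ gives

$$\Gamma\ge1-\delta+tm+\delta e^t\Gamma.$$

In particular, $\delta e^t\le1$ and $(\Gamma-1)(1-\delta e^t)\ge tm+\delta\beta$. Consequently,

$$\kappa(tm+\delta\beta)\le b(1-\delta e^t). \tag{3.7}$$

*Step 3: a first bound on $\ell_0$.* Let $h(y)=\mathbb E(y-1+M)^+$. The identity $M\overset d=(M+\xi)^+$ shows that $\mathbb Eh(y+\xi)=h(y)$ for $y\le1$. The slope of $h$ is $1$ above $1$ and at most $\delta$ below $0$. Hence

$$h(\langle y\rangle)\le h(y)-(y-1)^++\delta y^-.$$

For $0\le y\le1$ we also have $h(1)-h(y)=\mathbb E\min(M,1-y)\le m+\delta(1-y)$. Taking $H=h$ in (3.6) and using (3.5) gives

$$\ell_0\le\delta r+pm+p\delta(1-\eta)=\delta(\ell_0+c)+pm.$$

By (3.4) and (3.7),

$$t\beta(1-\delta)\ell_0\le(b+\kappa)\beta\delta+\kappa tm\le b\beta\delta+b(1-\delta e^t)=b(1-\delta).$$

Since $\delta<1$,

$$t\beta\ell_0\le b. \tag{3.8}$$

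*Step 4: a second bound on $\ell_0$.* Take $H(y)=e^{ty}$ in (3.6). By (2.5),

$$te^t\ell_0\le tr+pe^t-(\kappa+p)\mathbb Ee^{tW}.$$

Substituting (3.5) and $\mathbb Ee^{tW}\ge1+t\eta$ yields

$$t\beta\ell_0\le b+p(\beta-t)-\kappa t\eta. \tag{3.9}$$

*Step 5: eliminating $\eta$.* By (3.4), $p\beta/\kappa\in(0,1]$. Multiply (3.9) by this number, multiply (3.8) by its complement, and add:

$$t\beta(\ell_0+p\eta)\le b+\frac{p^2\beta(\beta-t)}\kappa\le b+\frac{p\beta(\beta-t)}k.$$

Finally, (3.5), Lemma 3 and (3.4) give

$$t\beta\ell\le b+p(k-tx)\le b+\kappa-tpx=-t\mu.\qquad∎$$

### 3.3. The upper bound for balanced and overloaded platforms

**Theorem 3.** *If $\mu\ge0$, then $\ell_*\le\ell\le2\ell_*$. In particular, this holds for platforms of both types with $\lambda a\ge v$, and (1.2) holds when $\mu=0$.*

*Proof.* Only the upper bound is needed. Scale so that $s=1$.

*Case 1: $\mu=0$ and $X\ge-1$.* The upper bound in (3.2) can be written as $\ell\le(1+e^{\gamma/2})\ell_*$. Apply it to $X-\varepsilon X^+$ and let $\varepsilon\downarrow0$. Lemma 1 gives $\ell\le2\ell_*=\mathbb E\varphi(X)$.

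*Case 2: $\mu=0$.* Replacing $X$ by $-X$ interchanges $\ell$ and $r$, which are equal. We may therefore assume that $d:=\mathbb E(-X-1)^+\le\mathbb E(X-1)^+$. Choose $y\in[1,\infty]$ with $\mathbb E(X-y)^+=d$, and let $\tilde X=\max(-1,\min(X,y))$.

The variable $\tilde X$ has mean zero and drives the same chain as $X$, and $\ell(X)=\ell(\tilde X)+d$. Since $\varphi$ is even and $\varphi'\ge3/4$ on $[1,\infty)$, we have $\mathbb E\varphi(X)\ge\mathbb E\varphi(\tilde X)+3d/2$. Case 1 now gives the result.

*Case 3: $\mu>0$.* Put $\tau=-\gamma>0$. By (2.3), $\mu=\tau\,\mathbb E[\varphi(X)q(-\tau Y)]$. Differentiation shows that

$$(2+z)e^{-z}\ge2-z,\qquad z\ge0. \tag{3.10}$$

Equivalently, $1-2q(-z)\le zq(-z)$.

On $\{X>0\}$, multiply $X$ by the factor $2q(-\tau Y)\in(0,1]$. This lowers the mean by at most $\mathbb E[X^+\tau Yq(-\tau Y)]\le\mu$. Shrinking the positive values further if necessary gives a variable $X_0\le X$ with mean zero and the same negative part as $X$.

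We have $\varphi(X_0)\le2q(-\tau Y)\varphi(X)$. On $\{X>0\}$ this follows from the convexity of $\varphi$ and $\varphi(0)=0$. Elsewhere it follows from $q(-\tau Y)\ge1/2$. Lemma 1, Case 2 and (3.10) now give

$$\ell(X)\le\mu+\mathbb E\varphi(X_0)\le\mu+\frac{2\mu}\tau\le\frac{2\mu}{1-e^{-\tau}}=2\ell_*.\qquad∎$$

The remaining platforms are those of Type 2 with $\lambda a<v$. Replacing $X$ by $\max(X,-s)$ changes neither the chain nor $\ell$. Theorem 2 or Theorem 3 then applies, with $\mu,\gamma,\ell_*$ computed from the new step. Every platform thus has a two-sided bound.

## 4. THE OPTIMALITY OF THE BOUNDS

Let $T(A)$ be an estimate which may also depend on $\lambda,a,v,w$. Call it *mixture stable* if

$$T\big(\tfrac12A_1+\tfrac12A_2\big)\ge\min\{T(A_1),T(A_2)\} \tag{4.1}$$

whenever $A_1$ and $A_2$ have the same mean.

This class contains every estimate defined as the root of one equation $\int F(t,x)\,dA(x)=0$ whose left side is strictly increasing in $t$. The kernel $F$ may depend on $\lambda,a,v,w$ in any way. Indeed, at the smaller of the two roots both integrals are nonpositive, and so is their average. In particular, the class contains $\varrho$, every expectation of a function of the demand, and $\gamma$.

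**Theorem 4.**

*(i) The infimum of $\ell/\ell_*$ over Type 1 platforms is $1$ in each of the cases $\lambda a<v$, $\lambda a=v$ and $\lambda a>v$.*

*(ii) If a mixture stable estimate satisfies $T/C\le\Lambda\le T$ for all Type 1 platforms with $\lambda a<v$, where $C\ge1$, then $C\ge2$.*

*(iii) If a mixture stable estimate satisfies $T\le\ell\le CT$ for all platforms with $\lambda a=v$, then $C\ge2$.*

By Theorems 2 and 3, the value $C=2$ is achieved by $T=\gamma$ in (ii) and by $T=\ell_*$ in (iii).

*Proof.* We first realize finitely valued steps as limits of platforms. Let $X$ take finitely many values, and let $s,v$ be positive integers with $v+X>0$. Consider the platform with $D=v+X$, rate $\lambda=n$, batch size $nv$ and capacity $n(v+s)$. Then

$$\mathbb E\left|\frac{N-nv}n-X\right|\le\sqrt{a/n}.$$

By scaling and Lemma 1, its quantities $\ell/n,\ell_*/n,\Lambda,\gamma$ converge to those of $(X,s)$. It is of Type 1 if $s\ge v$. Mixing laws of $X$ corresponds to mixing posting distributions. It therefore suffices to construct finitely valued examples.

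(i) Take $v=2$, an integer $s\ge2$, and $X=\pm1$ with $P\{X=1\}/P\{X=-1\}=\rho$. The stationary probabilities on $\{0,\dots,s\}$ are proportional to $\rho^j$, so $\Lambda=-(s+1)\log\rho$. For $\rho\ne1$ this number is the nonzero root of $\Psi$, and $\ell=\ell_*$. For $\rho=1$ we have $\ell=1/(2s+2)=\ell_*$.

For the other parts, let $X_1,X_2$ have equal means, and let $Z$ have the equal mixture of their laws. By (4.1) and the limit above, the hypotheses of (ii) and (iii) imply, respectively,

$$\min_i\Lambda(X_i)\le C\Lambda(Z),\qquad \min_i\ell(X_i)\le C\ell(Z), \tag{4.2}$$

for examples in the corresponding class.

(ii) Take $v=s=1$, an integer $j\ge2$ and a small $\varepsilon>0$. Let $X_1=1$ with probability $\varepsilon$, and $X_1=-b_1$ otherwise. Let $X_2=1/j$ with probability $\varepsilon^{2/j}$, and $X_2=-b_2$ otherwise. Choose $b_1,b_2\in(1/2,1)$ so that both means equal $-1/2$. Write $L=\log(1/\varepsilon)$.

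For $X_1$, two negative steps send the chain to $0$. Hence $\ell=\varepsilon\,\mathbb EW\le2\varepsilon^2$. Since $r\ge1/2$, we get $\Lambda(X_1)\ge2L-\log4$.

For $X_2$, the choice $t=2L-j\log2$ gives $\mathbb Ee^{tX_2}\le\frac12+e^{-t/2}\le1$ when $\varepsilon$ is small. Lemma 2 gives $\Lambda(X_2)\ge2L-j\log2$.

For $Z$, a step $1$ followed by a step $1/j$ causes a loss of $1/j$. Hence $\ell(Z)\ge\varepsilon^{1+2/j}/(4j)$. Since $r\le1$,

$$\Lambda(Z)\le(1+2/j)L+\log(4j).$$

Letting $\varepsilon\downarrow0$ and then $j\to\infty$ in (4.2) proves $C\ge2$.

(iii) Take an integer $K\ge2$, $s=1$, $v=K+1$ and $p=1/(K^2+1)$. Let $X_1=K$ with probability $p$, and $X_1=-1/K$ otherwise. Let $X_2=-X_1$. Both means are zero, and

$$\ell(X_2)=\ell(X_1)\ge\mathbb E(X_1-1)^+=(K-1)p.$$

The variable $\tilde Z=\max(-1,\min(Z,1))$ has mean zero and second moment $2p$. By Theorem 3,

$$\ell(Z)=\tfrac12(K-1)p+\ell(\tilde Z)\le\tfrac12(K-1)p+2p.$$

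Letting $K\to\infty$ in (4.2) proves $C\ge2$. ∎

## 5. RESERVE SIZING CASES

### 5.1. Light-tailed posting times

The factor two in the exponent is a worst case. Under the usual Cramér condition, the lower bound has the correct order as the reserve grows.

**Corollary.** *Suppose that $\mu<0$, and that $\mathbb Ee^{\theta X}=1$ and $\mathbb E[X^2e^{\theta X}]<\infty$ for some $\theta>0$. Then, for every $s>0$,*

$$\theta s\le\Lambda\le\gamma\le\theta s+B,\qquad B=\frac{\mathbb E\big[|X|(1-e^{\theta X}+\theta Xe^{\theta X})\big]}{\mathbb E[Xe^{\theta X}]}. \tag{5.1}$$

*Consequently, $\limsup_{s\to\infty}\ell/\ell_*\le e^B$.*

*Proof.* The first two inequalities are Lemma 2 and Theorem 1. The numerator and denominator of $B$ are positive by convexity. For $t=\theta s+B$ we have $tY=\theta X+(B-\theta|X|)Y$. Therefore

$$\Psi(t)\ge\mathbb E\big[(s+|X|)(e^{\theta X}-1)+(B-\theta|X|)Xe^{\theta X}\big]=0,$$

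and $\gamma\le t$. The last claim follows from (2.2) and (2.4). ∎

### 5.2. A balanced $M^v/M/1/w$ platform

Keep the exponential posting times and the capacity $w=35$ of the example in [11]. Raise the mean demand from $2.86$ to $\lambda a=3$, and take $v=3$. The capability factor is $\varrho=0$.

The demand is geometric, with $\mathbb EX^2=12$ and $\mathbb E|X|^3=100.78125$. The Cauchy–Schwarz inequality gives $\mathbb E\varphi(X)\ge(\mathbb EX^2)^2/(s\,\mathbb EX^2+\mathbb E|X|^3)$. The standard bound $\ell\le\mathbb EX^2/(2s)$ follows from (2.1) and $\langle y\rangle^2\le y^2-2s(y-s)^+$. Together with Theorem 1, these give

$$\frac2{s+8.4}\le\frac\ell{\lambda a}\le\frac2s. \tag{5.2}$$

With $s=32$, between $4.95\%$ and $6.25\%$ of the customers are lost. A loss of at most $1\%$ requires a reserve of at least $192$, and a reserve of $200$ is sufficient.

## 6. CONCLUSIONS

Equation (1.1) gives a sharp lower bound on the customer loss of the $G^v/M/1/w$ platform under a finite mean alone. It determines the loss within a factor of two when $\lambda a\ge v$. For Type 1 platforms with $\lambda a<v$, it determines the loss exponent within a factor of two. No mixture stable estimate has a better uniform guarantee in either regime. This limitation does not cover procedures which combine several equations, and the accuracy attainable with a given number of equations remains a topic for further study.

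## REFERENCES

[1] Andersen, L. N. and Asmussen, S., Local time asymptotics for centered Lévy processes with two-sided reflection, *Stoch. Models* 27 (2011).

[2] Andersen, L. N., Asmussen, S., Glynn, P. W. and Pihlsgård, M., Lévy processes with two-sided reflection, *Lévy Matters V*, Springer (2015), 67–182.

[3] Asmussen, S. and Pihlsgård, M., Loss rates for Lévy processes with two reflecting barriers, *Math. Oper. Res.* 32 (2007), 308–321.

[4] Ciucu, F., Poloczek, F. and Rizk, A., Queue and loss distributions in finite-buffer queues, *ACM SIGMETRICS* (2019).

[5] Donsker, M. D. and Varadhan, S. R. S., Asymptotic evaluation of certain Markov process expectations for large time, I, *Comm. Pure Appl. Math.* 28 (1975).

[6] Erickson, K. B., The strong law of large numbers when the mean is undefined, *Trans. Amer. Math. Soc.* 185 (1973).

[7] Gaudillière, A. and Landim, C., A Dirichlet principle for non reversible Markov chains and some recurrence theorems, *Probab. Theory Related Fields* 158 (2014).

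[8] Gouweleeuw, F. N. and Tijms, H. C., A simple heuristic for buffer design in finite-capacity queues, *European J. Oper. Res.* 88 (1996).

[9] Janssen, A. J. E. M. and Zwart, B., Infinite-horizon Fuk–Nagaev inequalities, *J. Appl. Probab.* 62 (2025), 1076–1088.

[10] Jelenković, P. R., Subexponential loss rates in a GI/GI/1 queue with applications, *Queueing Systems* 33 (1999).

[11] Kim, S.-K. and Yeun, C. Y., A versatile queuing system for sharing economy platform operations, arXiv preprint (2019).

[12] Kingman, J. F. C., Inequalities in the theory of queues, *J. Roy. Statist. Soc. B* 32 (1970).

[13] Kugler, J. and Wachtel, V., Upper bounds for the maximum of a random walk with negative drift, arXiv:1107.5400.

[14] Meilijson, I., On the adjustment coefficient, drawdowns and Lundberg-type bounds for random walk, arXiv:0807.3506.

[15] Miyazawa, M. and Tijms, H., Comparison of two approximations for the loss probability in finite-buffer queues, *Probab. Engrg. Inform. Sci.* 7 (1993).

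[16] Moran, P. A. P., A probability theory of dams and storage systems, *Austral. J. Appl. Sci.* 5 (1954).

[17] Ross, S. M., Bounds on the delay distribution in GI/G/1 queues, *J. Appl. Probab.* 11 (1974).
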